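# One-Step Re-Weighting Yields the Optimal Acceleration of Value Iteration by an Inexact Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration uses about $H\log(1/\varepsilon)$ Bellman backups to solve a discounted Markov decision process (MDP) with effective horizon $H$. We ask how many backups of the true system are needed when an inexact model can be used for free. Existing guarantees require the model's error to be below about $1/H$, or require entrywise domination of the kernels.

We determine the answer up to a universal constant. If every transition of the model is within squared Hellinger distance $\rho$ of the truth, the optimal number of backups is
$$\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log(1+1/(\rho H))}\Big).$$
The algorithm resembles re-weighted targeting, a device from transfer reinforcement learning (RL), but with an unknown density ratio. The lower bound holds for all deterministic algorithms, and for randomized ones under any positive oracle tolerance.

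The method also applies when the model consists of $n$ samples per state-action pair. Then $\widetilde O(1+H/n)$ backups suffice, which improves on $\widetilde O(1+H/\sqrt n)$ and gives the same bound on communication rounds in federated RL.

## 1 Introduction

Planners often have two descriptions of a system. The *target* is accurate, but each Bellman backup costs a high-fidelity simulation, a pass over a dataset or a round of communication. The *source* is cheap and somewhat wrong. The aim is to solve the target to any accuracy while doing most of the work in the source.

The difficulty is that *model error acts on the continuation value*, so the horizon amplifies it. Operator splitting value iteration (OS-VI) [21] corrects the source's rewards with target backups. Its contraction factor is $H$ times the one-step $\ell_1$ error, and it can diverge when this product exceeds one. To our knowledge, two questions have remained open. How much does a general model help beyond this threshold? What is the best rate on either side of it?

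We show that the governing quantity is $H$ times the *squared* Hellinger error. For example, if all transition probabilities are correct to relative error $\eta$, each target backup can do the work of order $1/\eta^2$ ordinary ones.

Our method resembles the *re-weighted targeting* (RWT) of Chen, Zhang, Chai and Yan [4]. They weight a source transition by the one-step density ratio and evaluate it at the target's continuation value. The remaining mismatch is then a fixed reward correction. With the true ratio, one target backup would therefore solve our problem. We do not know the ratio, so we use the least favorable admissible one, and apply it only to the part of the value that the target has not yet evaluated.

**Contributions.**

(i) *Algorithmic:* We give a monotone two-stage iteration for optimal control that converges however large $\rho H$ is (Theorem 4.1).

(ii) *Optimality:* We prove a matching lower bound with no restriction on the form of the queries (Theorem 4.2, Corollary 4.3).

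(iii) *Constants:* For policy evaluation under $\chi^2$ error, we find the leading constant as $\rho H\to0$ and as $\rho H\to\infty$ (Theorem 4.4).

(iv) *Sampling:* We improve the trade-off between samples and exact backups, and apply it to federated RL (Theorem 5.1, Corollary 5.2).

### 1.1 Related Work and Our Distinction

**Planning with an inexact model.** The closest work is OS-VI [21], which studies the access model used here. Its refinement in terms of $\chi^2$ has a contraction factor of order $H\sqrt{\chi^2}$. Maximum-entropy model correction [20] tilts the source to match past backups, and its worst-case factor is of order $H\sqrt{\mathrm{KL}}$. Classical regular splittings [18, §6.3] allow larger errors if the target kernel dominates a multiple of the source entrywise. We need no domination, and we replace $H\sqrt\rho$ by the optimal $\sqrt{\rho H}$.

**Oracle and communication complexity.** Lower bounds for accelerated value iteration [10, 14] assume a span condition and allow no source. Similarity between local objectives is known to save communication in convex optimization [2, 24], and our result is an analogue for Bellman equations. Section 5 compares with sample reuse [13] and federated $Q$-learning [23].

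**Borrowed tools.** RWT [4] takes ratio estimates as input and concerns online regret. We share its fixed one-step correction, and use robust dynamic programming [11, 17] and monotone, recentered value iteration [25]. Bounds on mean differences by Hellinger distance and variance are standard [26]. Our weighted norm follows the analysis of Picard iteration for backward stochastic equations [7], and our lower bound uses a resisting oracle [16]. The main new step in the upper bound is to truncate the iterates at finite-horizon values. This removes the need for a contraction in each iteration.

## 2 Acceleration via Bellman Alignment

### 2.1 Problem Setup

The target is a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so policy values $V^\pi$ and the optimal value $V^*$ lie in $[0,1]$. For $f:\mathcal S\to\mathbb R$, let $(Pf)(s,a)$ and $\operatorname{sd}(f)(s,a)$ be its mean and standard deviation under $P(\cdot\mid s,a)$. We write $\|\cdot\|$ for the supremum norm.

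The planner knows $\mathcal S,\mathcal A,\gamma$ and a source kernel $\widehat P$, and computation is free. It learns about $(P,R)$ only through **target backups**. In one backup it submits any $V\in\mathbb R^{\mathcal S}$ and receives $Q\in\mathbb R^{\mathcal S\times\mathcal A}$ with
$$\|Q-(R+\gamma PV)\|\le\tau\|V\|.$$
The tolerance $\tau\ge0$ is known. Backups are *exact* if $\tau=0$.

Let $h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$ and $\chi^2(q\|p)=\sum_yq_y^2/p_y-1$.

**Assumption 2.1 (One-Step Shift).** For a known $\rho\in(0,1]$ and all $(s,a)$,
$$h^2\big(P(\cdot\mid s,a),\widehat P(\cdot\mid s,a)\big)\le\rho.$$

The squared Hellinger distance is at most the $\ell_1$ distance, and at most the KL and $\chi^2$ divergences in either order. A bound of $\rho$ on any of these therefore suffices. The supports may differ.

**Definition 2.2 (Backup Complexity).** $K(\gamma,\rho,\varepsilon)$ is the least $k$ such that some deterministic algorithm, using $k$ exact backups, returns $V$ with $\|V-V^*\|\le\varepsilon$ on every instance of any size that satisfies Assumption 2.1.

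### 2.2 Why Unweighted Correction Fails

An exact backup at $V$ gives the one-step correction $\Delta(s,a)=Q(s,a)-V(s)$. The missing value $D=V^*-V$ solves
$$D(s)=\max_a\{\Delta(s,a)+\gamma(PD)(s,a)\}.\tag{1}$$
OS-VI replaces $P$ by $\widehat P$ in (1), adds the solution to $V$, and repeats.

Take one action and two states. Let $\widehat P$ be the identity, and let $P$ swap the states with probability $\lambda$. Each iteration multiplies the error along $(1,-1)$ by $-2\gamma\lambda H$. Thus even a very accurate source causes divergence at a long enough horizon.

### 2.3 Re-Weighting without the Density Ratio

If the ratio $\omega=P/\widehat P$ existed and were known, the RWT identity $PD=\widehat P(\omega D)$ would let us solve (1) in the source. We instead minimize over all admissible re-weightings, including those that move mass outside the source's support:
$$(\mathcal LD)(s,a)=\min\Big\{\sum_yp_yD(y):\ p\text{ a distribution},\ h^2\big(p,\widehat P(\cdot\mid s,a)\big)\le\rho\Big\}.$$
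The operator $\mathcal L$ is monotone and 1-Lipschitz, and $\mathcal LD\le PD$.

**Lemma 2.3 (Cost of Re-Weighting).** If $D\ge0$, then
$$PD-\mathcal LD\le4\sqrt\rho\,\operatorname{sd}(D)+4\rho\,PD.$$

*Proof.* Fix $(s,a)$. Let $p$ be the target row, $p'$ the minimizer, $m=\sum_yp_yD(y)$ and $u=\sqrt p-\sqrt{p'}$. The triangle inequality gives $\|u\|_2\le2\sqrt\rho$, and $p-p'=2u\sqrt p-u^2$. Hence
$$\sum(p-p')D=2\sum u\sqrt p\,(D-m)+\sum u^2(m-D)\le2\|u\|_2\operatorname{sd}(D)+\|u\|_2^2\,m.\qquad\square$$

The term of order $\sqrt\rho$ multiplies a standard deviation. Variances add along a trajectory, which is why the final bound depends on $\rho H$.

## 3 Re-Weighted Value Iteration: Algorithmic Framework

Each iteration obtains a fixed correction from the target and propagates it through the re-weighted source.

> **Algorithm 1 (Re-Weighted Value Iteration).** Set $V_0=0$ and choose any policy $\pi_0$. For $j=0,\dots,k-1$:
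>
> **Stage I (Target-based correction).** Back up $V_j$ to obtain $Q_j$. Set $\Delta_j(s,a)=Q_j(s,a)-\tau-V_j(s)$.
>
> **Stage II (Source-based propagation).** Solve
> $$D_j(s)=\Big[\max_a\{\Delta_j(s,a)+\gamma(\mathcal LD_j)(s,a)\}\Big]_+.\tag{2}$$
>
> **Update.** Set $V_{j+1}=V_j+D_j$. If $D_j(s)>0$, let $\pi_{j+1}(s)$ attain the maximum in (2). Otherwise let $\pi_{j+1}(s)=\pi_j(s)$.

The right side of (2) is a $\gamma$-contraction in $D_j$, so the solution is unique. Finding it is a robust planning problem that needs no access to the target.

## 4 Complexity Analysis

The proofs for this section are in Appendices A–C.

### 4.1 Main Theorems

**Theorem 4.1 (Upper Bound).** Under Assumption 2.1, for every $k\ge1$, Algorithm 1 satisfies $V_k\le V^{\pi_k}\le V^*$ and
$$\|V^*-V_k\|\le e^{-k/(400\rho H)}+e^{-k/4}+2\tau H.$$
If $88\rho H\le1$, then also
$$\|V^*-V_k\|\le2(88\rho H)^{k/2}+2\tau H.$$

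**Theorem 4.2 (Lower Bound).** Let $g=\gamma\rho/(1-\gamma+\rho)$. If $\rho H\le1$, one may instead take $g=\sqrt{\rho H}/24$. Fix $k\ge0$ and $\varepsilon<g^k/2$. Consider instances with one action and $\chi^2(\widehat P\|P)\le\rho$ in every row.

(a) Every deterministic algorithm using $k$ exact backups has error above $\varepsilon$ on some such instance.

(b) For every $\tau>0$, every randomized algorithm using $k$ backups has error above $\varepsilon$ with probability above $1/3$, for some such instance and some oracle of tolerance $\tau$.

**Corollary 4.3 (Optimal Backup Complexity).** For all $\gamma\in[1/2,1)$, $\rho\in(0,1]$ and $\varepsilon\in(0,1/4]$,
$$K(\gamma,\rho,\varepsilon)=\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log(1+1/(\rho H))}\Big),$$
with universal constants. The same holds for randomized algorithms with success probability $2/3$ and any tolerance $0<\tau\le\varepsilon/(4H)$.

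The lower bound uses one action, so control costs only a constant factor more than policy evaluation.

### 4.2 Sharp Constants for Policy Evaluation

For a fixed policy and $\chi^2$ error, a *constant* weight can replace the density ratio.

**Theorem 4.4 (Constant Re-Weighting).** Suppose there is one action, backups are exact, and $\chi^2(\widehat P\|P)\le\rho$ in every row. Set $\kappa=1/(1+\rho)$, $V_0=0$ and
$$V_{j+1}=V_j+(I-\gamma\kappa\widehat P)^{-1}(Q_j-V_j).$$
Then for $k\ge1$,
$$\|V^*-V_k\|\le\sqrt{e(k+1)H}\;\beta^k,\qquad\beta^2=\frac{\gamma^2\rho}{1-\gamma^2+\rho}.$$

For this class, as $\varepsilon\to0$, the optimal number of backups divided by $\log(1/\varepsilon)$ lies between $1/\log(1/g)$ and $1/\log(1/\beta)$. With the larger choice of $g$, these two quantities agree to leading order in both limits:

- As $\rho H\to\infty$, both are $(1+o(1))\,H\rho/(1+\rho)$.
- As $\rho H\to0$, both are $(2+o(1))/\log(1/(\rho H))$.

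### 4.3 Comparison and Regimes

*Accurate source.* When $\rho H$ is small, the optimal error reduction per backup is $\Theta(\sqrt{\rho H})$. The guarantee of OS-VI gives $O(H\sqrt\rho)$, which is informative only for $\rho\lesssim H^{-2}$.

*Rough source.* When $\rho H\ge1$, the optimal count is $\Theta(\rho H\log(1/\varepsilon))$. The source saves a factor of order $1/\rho$ at every horizon.

*Relative errors.* Suppose $P/\widehat P\in[1-\eta,1+\eta]$ with $\eta\le1$ and $\eta^2H\ge2$. Regular splitting uses $O(\eta H\log(1/\varepsilon))$ backups. Since $h^2\le\eta^2$, Algorithm 1 uses $O(\eta^2H\log(1/\varepsilon))$. Even on this smaller class, that is optimal up to a factor $O(\log(\eta^2H))$ (Appendix B).

*No source.* Our construction forces worst-case error $\gamma^k/2$ on every deterministic algorithm. Value iteration started at $1/2$ attains this error. It is therefore exactly optimal, without the span condition of [10, 14].

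## 5 Sampled Sources and Federated Planning

An empirical kernel with $n\ll|\mathcal S|$ samples per row can be far from $P$ in Hellinger distance. However, the analysis needs Lemma 2.3 only for the increments that actually occur. Fix $\varepsilon,\delta\in(0,1/4]$ and let $L=\log(|\mathcal S||\mathcal A|H/(\varepsilon\delta))$.

**Theorem 5.1 (Samples versus Backups).** Suppose that, in place of a source kernel, the planner has $n$ next-state samples from each $P(\cdot\mid s,a)$, all independent. A randomized algorithm using
$$O\big((1+HL^3/n)\,L^2\big)$$
exact backups returns $V$ with $\|V-V^*\|\le\varepsilon$ with probability at least $1-\delta$.

The proof is in Appendix D. With the same samples, the method of Jin, Karmarkar, Sidford and Wang [13] uses $\widetilde O(1+H/\sqrt n)$ backups. We follow their plan of reusing samples across short-horizon subproblems. The gain comes from the subproblem solver.

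**Corollary 5.2 (Communication).** Suppose each of several agents holds $n$ independent samples per state-action pair from a common MDP with known rewards. With probability $1-\delta$, the agents can compute the optimal value of their pooled empirical MDP to accuracy $\varepsilon$ in $\widetilde O(1+H/n)$ rounds. Each agent uploads $|\mathcal S||\mathcal A|$ numbers per round.

*Proof.* Take the pooled MDP as the target. One backup is one round, in which agent 1 broadcasts $V$ and averages the local backups.

Conditionally on the pool of $N$ samples for a pair, agent 1 holds a uniform sample without replacement, independently across pairs. It converts this to a sample with replacement. When $i$ distinct items have been used, it repeats a uniformly chosen one with probability $i/N$, and otherwise takes its next item. Theorem 5.1 now applies. $\square$

The pooled plug-in estimate has the minimax statistical rate [3]. Salgia and Chi [23] show that $Q$-learning with intermittent communication needs $\widetilde\Omega(H)$ rounds to gain from collaboration. Our method stores samples and lies outside their class. It needs only polylogarithmically many rounds once $n\ge H$.

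For heterogeneous agents [12], suppose the local kernels are pairwise within squared Hellinger distance $\rho$. By convexity, any one of them is a valid source for their average. Theorem 4.1 then solves the averaged MDP in $O((1+\rho H)\log(1/\varepsilon))$ rounds.

## 6 Conclusion

The number of target backups needed with an inexact model is determined by $\rho H$, and pessimistic one-step re-weighting attains it.

The characterization is uniform over state-space sizes and does not charge for computation in the source. The lower bound uses very large state spaces, and it does not cover randomized algorithms with an infinitely precise oracle. We have not determined the leading constant for control or proved a lower bound matching Theorem 5.1.

## Appendix A. Proof of the Upper Bound

**Lemma A.1 (Invariants).** For every $j$, we have $0\le V_j\le V^{\pi_j}\le V^*$. Moreover, for all $(s,a)$,
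$$V_{j+1}(s)\ge\big(R-2\tau+\gamma PV_j+\gamma\mathcal LD_j\big)(s,a).\tag{3}$$

*Proof.* Since $D_j\ge0$, the iterates are nonnegative and nondecreasing. We show by induction that
$$V_j(s)\le(R+\gamma PV_j)(s,\pi_j(s))\quad\text{for all }s.\tag{4}$$
This holds for $j=0$. If it holds for $j$, iterating it gives $V_j\le V^{\pi_j}\le1$. The oracle guarantee then yields
$$R+\gamma PV_j-2\tau\le Q_j-\tau\le R+\gamma PV_j.$$
The left inequality and (2) give (3).

If $D_j(s)>0$, then at $a=\pi_{j+1}(s)$,
$$V_{j+1}(s)=Q_j-\tau+\gamma\mathcal LD_j\le R+\gamma PV_j+\gamma PD_j=R+\gamma PV_{j+1}.$$
If $D_j(s)=0$, the value and action at $s$ are unchanged, and (4) persists because $V_{j+1}\ge V_j$. $\square$

For $\theta\in(0,1]$ and $z\in\mathbb R^{k+1}$, put $|z|_\theta^2=\sum_{j=0}^k\theta^{-2j}z_j^2$. For a distribution $p$ and functions $f=(f_0,\dots,f_k)$, define $\Gamma_pf\in\mathbb R^{k+1}$ by $(\Gamma_pf)_0=pf_0$ and
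$$(\Gamma_pf)_j=pf_j+4\sqrt\rho\,\big(\operatorname{sd}_p(f_j)+\operatorname{sd}_p(f_{j-1})\big)+4\rho\,pf_{j-1}\qquad(j\ge1).$$

**Lemma A.2 (Weighted Norm).** $\;|\Gamma_pf|_\theta\le(1+44\rho/\theta^2)\max_s|f(s)|_\theta$.

*Proof.* Let $m_j=pf_j$ and $\sigma_j=\operatorname{sd}_p(f_j)$. Shifting a vector up by one index multiplies its norm by at most $1/\theta$. Hence
$$|\Gamma_pf|_\theta\le(1+4\rho/\theta)\,|m|_\theta+(8\sqrt\rho/\theta)\,|\sigma|_\theta.$$
Also $|m|_\theta^2+|\sigma|_\theta^2=\sum_sp_s|f(s)|_\theta^2$. The claim follows from Cauchy–Schwarz, since $\rho,\theta\le1$ imply
$$(1+4\rho/\theta)^2+64\rho/\theta^2\le1+88\rho/\theta^2\le(1+44\rho/\theta^2)^2.\qquad\square$$

**Proof of Theorem 4.1.** Fix a deterministic optimal policy $\pi^*$. Throughout, evaluate $R$, $P$, $\mathcal L$ and $\operatorname{sd}$ at $(s,\pi^*(s))$.

*Step 1: truncation.* Define
$$U_0=0,\qquad U_{t+1}=R-2\tau+\gamma PU_t,\qquad W_{j,t}=(U_t-V_j)_+.$$
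Unrolling gives $V^*-U_t\le\gamma^t+2\tau H$, so
$$V^*-V_k\le\gamma^t+2\tau H+W_{k,t}.\tag{5}$$
Put $Z=W_{j,t}-W_{j+1,t}$. Then $0\le Z\le D_j$ and $Z\le W_{j,t}$. By (3), monotonicity of $\mathcal L$ and Lemma 2.3,
$$
\begin{aligned}
U_{t+1}-V_{j+1}&\le\gamma\big(P(U_t-V_j)-\mathcal LD_j\big)\\
&\le\gamma\big(PW_{j,t}-\mathcal LZ\big)\\
&=\gamma\big(PW_{j+1,t}+PZ-\mathcal LZ\big)\\
&\le\gamma\Big(PW_{j+1,t}+4\sqrt\rho\,\big(\operatorname{sd}(W_{j+1,t})+\operatorname{sd}(W_{j,t})\big)+4\rho\,PW_{j,t}\Big).
\end{aligned}
$$
The last expression is nonnegative, so it also bounds $W_{j+1,t+1}$. For the first index we have $W_{0,t+1}\le(1-\gamma)+\gamma PW_{0,t}$.

*Step 2: one recursion for all iterations.* Let $W_t=(W_{0,t},\dots,W_{k,t})$ and $N_t=\max_s|W_t(s)|_\theta$. With $p=P(\cdot\mid s,\pi^*(s))$, Step 1 gives the coordinatewise bound
$$0\le W_{t+1}(s)\le(1-\gamma,0,\dots,0)+\gamma\,\Gamma_pW_t.$$
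By Lemma A.2,
$$N_0=0,\qquad N_{t+1}\le(1-\gamma)+\gamma(1+44\rho/\theta^2)N_t.\tag{6}$$
By definition of the norm, $W_{k,t}\le\theta^kN_t$.

*Step 3: parameters.* Take $\theta=1/2$ and $t=\lceil k/(400\rho)\rceil$. Then (6) gives
$$N_t\le(1-\gamma)\sum_{i<t}\gamma^ie^{176\rho i}\le e^{176\rho(t-1)}\le e^{0.44k}.$$
Thus $W_{k,t}\le2^{-k}e^{0.44k}\le e^{-k/4}$. Since $\gamma^t\le e^{-k/(400\rho H)}$, inequality (5) proves the first bound.

If $88\rho H\le1$, take $\theta^2=88\rho H$. The multiplier in (6) is then at most $1-(1-\gamma)/2$, so $N_t\le2$ for all $t$. Letting $t\to\infty$ in (5) proves the second bound. $\square$

## Appendix B. Proof of the Lower Bound

**Construction.** Fix an odd integer $T$, numbers $\lambda,\eta\in(0,1]$ and a large even $m$. The states form the complete $m$-ary tree of depth $kT$. For $1\le i\le k$, *level* $i$ consists of depths $(k-i)T,\dots,(k-i+1)T-1$. The leaves form level 0.

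Nodes whose depth is a multiple of $T$ are *heads*. Write $x^\circ$ for the nearest head at or above $x$.

Every non-root node $y$ has a label $\xi(y)\in[-1,1]$, and the labels of siblings sum to zero. Every head has a sign $\sigma\in\{\pm1\}$. The root's sign is free. For any other head $y$, $\sigma(y)$ is the sign of the sum of the labels of $y$ and its $T-1$ nearest ancestors, with $\operatorname{sign}0=1$.

A leaf $y$ is absorbing and has reward $(1-\gamma)(1+\sigma(y))/2$. Any other node $x$ has reward $(1-\gamma)/2$. It stays put with probability $1-\lambda$, and moves to its child $y$ with probability
$$\lambda\,\frac{1+\eta\,\sigma(x^\circ)\,\xi(y)}m.$$

Let $\xi_i$ collect the labels of all children of level-$i$ nodes. The rewards and rows at levels below $i$ depend only on $\xi_1,\dots,\xi_i$. The *null answer* at a non-leaf node is its backup computed with its children's labels set to zero.

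**Values.** Suppose each sibling group has at most $k+1$ labels outside $\{\pm1\}$. Let $a_T(\eta)$ be the expected sign of a sum of $T$ independent $\pm1$ variables with mean $\eta$. Put
$$c=\frac{\gamma\lambda}{1-\gamma+\gamma\lambda},\qquad G=c^Ta_T(\eta).$$

The function $u=2V^*-1$ equals $\sigma$ on the leaves. Elsewhere, $u(x)$ is $c$ times the mean of $u$ at the next child visited. That child's label is within total variation $O(k/m)$ of a $\pm1$ variable with mean $\eta\sigma(x^\circ)$. By induction, $u=\sigma G^i+o(1)$ at level-$i$ heads, uniformly as $m\to\infty$. Hence
$$V^*(\text{root})=\tfrac12+\tfrac12\,\sigma(\text{root})\,G^k+o(1).\tag{7}$$

**Deterministic algorithms.** Let $v_1,\dots,v_k$ be the queries. On receiving $v_i$, the adversary fixes $\xi_i$. For the children of each level-$i$ node, it chooses an extreme point of
$$\Big\{\xi\in[-1,1]^m:\ \sum_y\xi(y)=0,\ \ \sum_y\xi(y)v_l(y)=0\text{ for all }l\le i\Big\}.$$
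This polytope contains zero and has at most $k+1$ equality constraints. As in discrepancy rounding [19], an extreme point therefore has at most $k+1$ coordinates outside $\{\pm1\}$.

The adversary answers truthfully below level $i$, where the instance is now determined. At all other levels it gives the null answer. These answers also turn out to be exact, because the labels chosen at step $i$ or later are orthogonal to $v_i$.

The transcript is thus valid for both root signs. By (7), the error is at least $G^k/2-o(1)$ for one of them.

**Randomized algorithms.** Draw the root sign uniformly. Give each sibling group an independent, uniformly random balanced $\pm1$ labeling. In each non-leaf row, the oracle returns the null answer if it is within tolerance. In all other cases it returns the truth.

Consider an auxiliary run in which query $i$ always receives null answers at levels $i$ and above. In this run, $v_i$ depends only on the algorithm's coins and $\xi_1,\dots,\xi_{i-1}$. The output is independent of the root sign. At a node of level at least $i$, Hoeffding's inequality for sampling without replacement [9] gives
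$$\Pr\Big(\Big|\frac1m\sum_y\xi(y)v_i(y)\Big|>\tau\|v_i\|\Big)\le2e^{-m\tau^2/4}.$$
There are at most $2km^{kT}$ node-query pairs, so the two runs coincide with probability $1-o(1)$. By (7), the error is at least $G^k/2-o(1)$ with probability at least $1/2-o(1)$. By averaging, this holds for some fixed instance.

**Parameters.** It remains to choose a valid source with $G\ge g$. In both choices below the source is absorbing at the leaves and does not depend on the labels.

1. Take $T=\eta=1$ and $\lambda=\rho/(1+\rho)$, and let $\widehat P$ be the identity. Then $\chi^2(\widehat P\|P)\le1/(1-\lambda)-1=\rho$ and $G=\gamma\rho/(1-\gamma+\rho)$.

2. Suppose $\rho H\le1$. Take $\lambda=1$ and $\eta^2=\rho/(1+\rho)$, and let $\widehat P$ be uniform on children. By convexity,
$$\chi^2(\widehat P\|P)=\frac1m\sum_y\frac1{1\pm\eta\xi(y)}-1\le\frac1{1-\eta^2}-1=\rho.$$
Let $T=2\ell+1$ be the largest odd integer not exceeding $H$. We have $\ell\eta^2\le1/2$ and $\binom{2\ell}\ell4^{-\ell}\ge1/\sqrt{2T}$. So for $0\le z\le\eta$,
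$$a_T'(z)=T\binom{2\ell}\ell4^{-\ell}(1-z^2)^\ell\ge\sqrt{T/8}.$$
Since $T\ge H/3$, $\eta^2\ge2\rho/3$ and $\gamma^T\ge1/4$, it follows that $G\ge\sqrt{\rho H}/24$.

This proves Theorem 4.2. $\square$

**The lower bounds in Section 4.3.** Without a source, take $T=\lambda=\eta=1$, which gives $G=\gamma$.

For relative errors, take $\lambda=1$, the uniform source, and the least odd $T\ge2\eta^{-2}\log(2\eta^2H)$. Hoeffding's inequality gives $a_T(\eta)\ge1-1/(\eta^2H)$, and $\gamma^T\ge e^{-2T/H}$. Hence $\log(1/G)=O(\log(\eta^2H)/(\eta^2H))$.

**Proof of Corollary 4.3.** Let $x=\rho H$. The first choice of $g$ satisfies $1/g\le1+4/x\le(1+1/x)^4$. Theorem 4.2 forces $k\ge1$ and $k\ge\log(1/(2\varepsilon))/\log(1/g)$, which is the lower bound.

For the upper bound, note that $2\tau H\le\varepsilon/2$. If $x<88^{-2}$, then $(88x)^{k/2}\le x^{k/4}$, so $k=\lceil4\log(4/\varepsilon)/\log(1/x)\rceil$ suffices. Otherwise $k=\lceil\max\{400x,4\}\log(4/\varepsilon)\rceil$ suffices, and $1/\log(1+1/x)\ge\max\{x,1/9\}$. $\square$

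## Appendix C. Proof of Theorem 4.4

For a function $f$, set $X(f)=\kappa\widehat Pf$ and $Y(f)=Pf-X(f)$. Expanding the squares and applying Cauchy–Schwarz gives
$$\frac{X(f)^2}\kappa+\frac{Y(f)^2}{1-\kappa}=(Pf)^2+\frac{(\widehat Pf-Pf)^2}\rho\le(Pf)^2+\operatorname{sd}(f)^2=P(f^2).\tag{8}$$

The errors $E_j=V^*-V_j$ satisfy $E_{j+1}=\gamma\big(X(E_{j+1})+Y(E_j)\big)$. For $b>0$, put $\widetilde E_j=b^{-j}E_j$ and $\Lambda=\gamma^2(\kappa+(1-\kappa)/b^2)$. By Cauchy–Schwarz,
$$\widetilde E_{j+1}^2\le\Lambda\Big(\frac{X(\widetilde E_{j+1})^2}\kappa+\frac{Y(\widetilde E_j)^2}{1-\kappa}\Big).$$
Sum over $j<k$ and use (8). The function $F=\sum_{j=0}^k\widetilde E_j^2$ then satisfies $F\le1+\Lambda PF$.

Choose $b^2=\beta^2(1+1/k)$. Since $\beta^2=\gamma^2(1-\kappa)/(1-\gamma^2\kappa)$,
$$1-\Lambda=\frac{1-\gamma^2\kappa}{k+1}\ge\frac1{(k+1)H}.$$
Therefore $\|F\|\le(k+1)H$, and $E_k^2\le b^{2k}F\le e(k+1)H\beta^{2k}$. $\square$

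## Appendix D. Proof of Theorem 5.1

**Step 1: a sampled re-weighting.** Given $B$ independent blocks of $n_0$ samples from a row $p$, define
$$\mathcal Lf=\min_{\text{blocks}}\ \frac1{n_0+1}\sum_{y\text{ in the block}}f(y).$$
This operator is monotone and 1-Lipschitz. Let $1\le\iota\le n_0$ and $\rho=\iota/n_0$. We claim that for each fixed $f\ge0$,
$$pf-4\sqrt\rho\,\operatorname{sd}_p(f)-4\rho\,pf\le\mathcal Lf\le pf,\tag{9}$$
except with probability $(12/13)^B+Be^{-\iota}$. The case $pf=0$ is trivial.

Feige's theorem [8] states that a sum $X$ of independent nonnegative variables, each with mean at most one, satisfies $\Pr(X<\mathbb EX+1)\ge1/13$. Applied to $f/(pf)$ in each block, it gives the right inequality.

For the left inequality, note that $pf-f\le pf$. By the one-sided Bernstein inequality [5], each block mean is at least $pf-\sqrt{2\rho}\operatorname{sd}_p(f)-\rho\,pf/3$, except with probability $e^{-\iota}$. Dividing by $n_0+1$ in place of $n_0$ lowers this bound by at most $\rho\,pf$.

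**Step 2: a short-horizon solver.** Consider a fixed MDP with kernel $P$, discount $\gamma'=1-1/H'$, where $2\le H'\le H$, and rewards in $[0,1-\gamma']$. Let $\varepsilon',\delta'\in(0,1)$ satisfy $\log(1/(\varepsilon'\delta'))=O(L)$.

Run Algorithm 1 with exact backups, the offset $\tau=\varepsilon'/(16H')$ and $k=\lceil\log_2(4/\varepsilon')\rceil$. In each iteration, build $\mathcal L$ from a fresh batch of $B$ blocks per row, with $n_0=\lceil352\iota H'\rceil$.

The increment $D_j$ depends on its own batch. We handle this by the leave-one-out method of [1, 15]. Condition on the earlier batches, and suppose (4) holds at iteration $j$. Then $\Delta_j\le1$, so $0\le D_j\le H'$. Let $D^{s,u}$ solve (2) with the equation at $s$ replaced by $D(s)=u\ge0$. This function:

- is nonnegative and independent of the current samples at $s$;
- is 1-Lipschitz in $u$;
- equals $D_j$ when $u=D_j(s)$.

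Apply (9) to $D^{s,u}$ for every $(s,a)$ and every $u$ in a $(\tau/10)$-net of $[0,H']$. With $B,\iota=O(L)$, a union bound over these choices and over $j$ has failure probability at most $\delta'$. Passing from the net to $D_j$ gives
$$PD_j-4\sqrt\rho\,\operatorname{sd}(D_j)-4\rho\,PD_j-\tau\le\mathcal LD_j\le PD_j+\tau.\tag{10}$$
Backups are exact and the algorithm subtracts $\tau$. The right inequality therefore preserves (4), as in Lemma A.1.

Let $E_j\ge0$ be the optimal value of this MDP minus $V_j$, so that $D_j=E_j-E_{j+1}\le E_j$. Let $p$ be the row of an optimal action at $s$. The left inequality of (10), together with (2), gives
$$E_0(s)\le(1-\gamma')+\gamma'(\Gamma_pE)_0,\qquad E_j(s)\le2\tau+\gamma'(\Gamma_pE)_j\quad(j\ge1).$$
Apply Lemma A.2 with $\theta=1/2$, noting that $176\rho\le1/(2H')$. For $N=\max_s|E(s)|_{1/2}$ we obtain
$$N\le\frac1{H'}+2^{k+2}\tau+\Big(1-\frac1{2H'}\Big)N.$$
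Hence $\|E_k\|\le2^{-k}N\le2^{1-k}+8\tau H'\le\varepsilon'$. The solver uses $O(L)$ backups and at most $CH'L^3$ samples per row, for a constant $C$.

**Step 3: reusing the samples.** Set $H'=\min\{H,n/(CL^3)\}$. If $H'<2$, ordinary value iteration meets the claimed bound.

Otherwise we use the discount reduction of [6, 13]. For $V\in[0,1]^{\mathcal S}$, let $\Phi(V)$ be the optimal value under discount $\gamma'$ and reward $R+(\gamma-\gamma')PV$. This reward lies in $[0,1-\gamma']$. The map $\Phi$ fixes $V^*$ and contracts by $(\gamma-\gamma')/(1-\gamma')=1-H'/H$. A backup of the subproblem at $W$ is one target backup at $((\gamma-\gamma')V+\gamma'W)/\gamma$.

Starting from zero, apply $\Phi$ a total of $J=\lceil(H/H')\log(2/\varepsilon)\rceil$ times. After each application, round down to a grid of width $\zeta=\varepsilon/(2H)$ with a fresh uniform shift, as in [22], and clip to $[0,1]$. This *ideal* sequence is independent of the samples. Its final error is at most
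$$(1-H'/H)^J+\zeta H/H'\le\varepsilon.$$

The algorithm replaces $\Phi$ by the solver of Step 2, using the same samples each time. Take $\delta'=\delta/(2J)$ and $\varepsilon'=\zeta\delta/(4|\mathcal S|J)$. With probability at least $1-\delta/2$, the solver succeeds on all $J$ ideal subproblems. With probability at least $1-\delta/2$, no coordinate of any ideal solution is within $\varepsilon'$ of its grid.

On both events, induction shows that the computed sequence equals the ideal one. The number of backups is $O(JL)=O((1+HL^3/n)L^2)$. $\square$
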